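# Training without Spare Bits: The Optimal Exchange Rate between Precision, Batch Size and Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training stores several numbers per parameter: a weight, a master copy, optimizer moments and often a gradient buffer. Larger batches are known to offset rounding noise in stochastic gradient descent (SGD). It has been unclear whether they are necessary, or whether a better optimizer or number format could do without them. We determine, up to constant factors, the minimax rate of smooth non-convex stochastic optimization in high dimension over all entrywise optimizers that store $B$ bits per parameter. The rate contains a new $T^{-1/3}$ term, which adds an $\varepsilon^{-6}$ term to the classical $\varepsilon^{-4}$ sample complexity. **Low precision imposes a minimum efficient batch size, which quadruples with every bit removed. Below it, every missing bit doubles the data required.** The optimal method keeps converging below the noise floor of stochastically rounded SGD.

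## 1 Introduction

Memory limits the size of the models that can be trained on a device, and shorter number formats are the most direct way to save it. Stochastic rounding (SR) makes short formats usable by turning rounding error into zero-mean noise, which can be averaged away.

Liu et al. (2025) quantified this for backpropagation. The variance caused by rounding activations and their gradients is inversely proportional to the batch size $b$, so a fourfold batch pays for one bit. Rounding the weights to a grid of spacing $\Delta$ adds a floor $B_W^2=\mathcal L^2d\Delta^2$ to their bound on the squared gradient norm. Their theorem is an upper bound for one algorithm, whose iterate is kept in full precision. Their recipe for edge devices also accumulates micro-batches in a precise buffer.

This leaves the basic questions about the trade-off open. What can be achieved when *everything* kept between steps must fit in $B$ bits per parameter? Is the factor four a property of SGD or of the problem? If the batch cannot grow, can longer training replace it?

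We answer these questions for optimizers that process each parameter separately, apart from a limited amount of global information. Let $F$ be the initial optimality gap and $\sigma^2$ the per-sample gradient variance. In the nontrivial range, the best possible value of $\mathbb E\|\nabla f\|^2$ after $T$ steps is of order

$$
B_W^2+\frac{\mathcal LF}{T}+\frac{\sigma}{\sqrt b}\Big(\frac{\mathcal LF}{T}\Big)^{1/2}+\frac{\sigma}{\sqrt b}\Big(\frac{\mathcal LF\,B_W}{T}\Big)^{1/3}. \tag{1}
$$

The first term is the cost of representing the answer. The next two form the full-precision rate. The last is the cost of having no room to collect evidence.

The contributions are as follows.

- **A lower bound for every entrywise optimizer.** It allows arbitrary time-varying formats, update rules and randomization. It holds under additive Gaussian noise.
- **A matching algorithm.** It lends the unused code points of the format to one class of weight values at a time, as accumulators. At a fixed batch size it reaches the floor $B_W^2$, while SGD with SR can stall at $\sigma B_W/\sqrt b$.
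- **The exchange rates.** Full-precision sample efficiency is possible exactly in a window $b_{\min}\lesssim b\lesssim b_{\max}$, where $b_{\min}\propto4^{-B}$. Below the window, the data requirement grows by the factor $\sqrt{b_{\min}/b}$.

## 2 Related Works

### 2.1 Mixed-Precision Training and Stochastic Rounding

Mixed-precision training normally keeps master weights (Micikevicius et al., 2018). SR allows updates to be written directly to short registers (Gupta et al., 2015).

**Definition 1 (Stochastic Rounding).** If $y$ lies between consecutive grid points $y_-<y_+$, then $\mathrm{SR}(y)$ equals $y_+$ with probability $(y-y_-)/(y_+-y_-)$, and $y_-$ otherwise.

Guarantees for SGD with SR have a noise floor linear in the grid spacing (Li et al., 2017; Li and De Sa, 2019). For that algorithm the floor is unavoidable, even on a quadratic (Yang et al., 2019). Known remedies use further storage: a precise average (Yang et al., 2019), a precise offset (De Sa et al., 2018), or a momentum buffer that absorbs rounding errors (Nikdan et al., 2026). Wang and Mahoney (2026) prove two-sided bounds for SGD with rounded features in a linear model. These results concern particular algorithms.

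### 2.2 Lower Bounds for Optimization

The full-precision non-convex rate is attained by SGD (Ghadimi and Lan, 2013) and is optimal (Carmon et al., 2020; Arjevani et al., 2023). Our hard function borrows the chain structure and hidden directions of Carmon et al., and the smoothed frontier indicator of Arjevani et al. The noise used by Arjevani et al. reveals each direction in one rare spike, which needs no accumulator, so a different mechanism is required here.

Mayekar and Tyagi (2020) and Kim (2026) limit the bits in each gradient, but not the optimizer's memory. Marsden et al. (2022) limit total memory for non-smooth convex problems with exact gradients.

### 2.3 Inference with Finite Memory

Braverman et al. (2020) proved that the majority of a stream of coins needs logarithmic memory. Wu et al. (2026) bound the Fisher information of a finite state in streaming mean estimation.

The closest work to our tools is by Braverman et al. (2021). They showed that, given $n$ tosses, polynomially many states become necessary when the bias of the coin falls below $n^{-1/3}$. The cube-root threshold for one coin is theirs, and Lemma 1 is a quantitative Gaussian form of it. Its proof adapts the second-moment and spread argument of Paterson et al. (2009) for the maximum overhang of a stack of blocks. The time sharing in Lemma 3 follows the idea of the stack-free recursive majority of Braverman et al. (2021).

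## 3 A General Framework for $B$-Bit Optimizers

The weights lie in the range $[0,D]^d$. A query at $w$ returns $\tilde G(w)$, the average of $b$ fresh independent per-sample gradients of an objective $f$. The arithmetic within a step is free. Everything that survives the step is counted.

**Definition 2 (Entrywise $B$-Bit Optimizer).** Parameter $i$ has a register $s_{t,i}$ with $2^B$ possible values. Given initial weights $w^{\rm init}$, the optimizer runs

$$
s_{0,i}=\mathrm{enc}_i(w^{\rm init}_i),\qquad w_{t,i}=\mathrm{dec}_{t,i}(s_{t,i})\in[0,D],\qquad s_{t+1,i}=\mathrm{upd}_{t,i}\big(s_{t,i},\tilde G_i(w_t)\big),
$$

and outputs $w_T$. The maps are arbitrary measurable functions. They may also depend on the problem constants, on an unlimited random string independent of the data, and on a *public log*.

A message may be appended to the log before the initial encoding and before each update. It may depend on everything seen so far, including the whole current gradient. The message lengths are fixed in advance and sum to at most $10^{-4}d$ bits.

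This covers SGD, momentum, Adam, sign methods, compensated summation, error feedback and gradient accumulation, with any rounding rule. Here $B$ is the total width of their per-parameter variables. The log accommodates global quantities such as clipping factors, adaptive learning rates and per-tensor scales.

## 4 Convergence Analysis

**Assumption 1 (Smoothness, Gap and Range).** On $[0,D]^d$, the gradient of $f$ is $\mathcal L$-Lipschitz and $f(w^{\rm init})-\min f\le F$. Moreover, $\partial_if(w)\le0$ when $w_i=0$, and $\partial_if(w)\ge0$ when $w_i=D$.

The last condition says that gradient descent never leaves the range of the format. It makes every minimizer stationary, so the gap never exceeds $\mathcal LD^2d/2$. We therefore assume $0<F\le\mathcal LD^2d$.

**Assumption 2 (Gradient Noise).** Per-sample gradients are unbiased, and each entry has variance at most $\sigma^2/d$, where $\sigma>0$.

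SR in the backward pass enters through $\sigma^2=\sigma_S^2+\sigma_Q^2$, the sum of sampling and rounding variance in Liu et al. (2025). Put $\Delta=D2^{-B}$ and $B_W=\mathcal L\sqrt d\,\Delta$. The minimax error is

$$
\mathcal R=\inf_{\text{optimizers}}\ \sup_{f,\;w^{\rm init},\;\text{noise}}\ \mathbb E\|\nabla f(w_T)\|^2 .
$$

In the lemmas and proofs we rescale so that $\mathcal L=D=1$. The rescaled parameters are

$$
K=2^B,\qquad \nu=\frac{\sigma}{\mathcal LD\sqrt{bd}},\qquad \bar F=\frac{F}{\mathcal LD^2d}\le1 .
$$

Thus each entry of $\tilde G$ has variance at most $\nu^2$, and the gap is at most $\bar Fd$.

### 4.1 What One Register Can Learn

Call a pair (time, register value) a *node*. The first lemma bounds what a register learns in terms of the number of nodes at which it sees a signal. The number of other nodes is unrestricted.

**Lemma 1 (Cube-Root Bound).** Let $u\in\{\pm1\}$. A finite-state machine starts in a state that does not depend on $u$ and runs for finitely many steps. At node $(t,s)$ it observes a fresh $X\sim N(u\beta_{t,s},1)$ and moves to a state determined by $(t,s,X)$. Suppose $0\le\beta_{t,s}\le\beta\le1$. Suppose also that $\beta_{t,s}\ne0$ for only $Q$ nodes, lying in at most $n$ time steps. Then the two laws of the final state have total variation distance at most

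$$
\beta\min\{\sqrt n,\ (16Q)^{1/3}\}.
$$

The proof is in Appendix A. To see how the lemma is used, suppose a gradient entry carries a signal of size $a$ only while the weight is within $O(a)$ of a random location. On average, $O(aK)$ register values decode to such a weight. Learning the sign of the signal then takes about $\nu^3/(Ka^4)$ steps.

### 4.2 A Chain of Locked Stages

We make the optimizer pay this price about $\bar F/a^2$ times in succession. An ordinary chain of hidden directions does not suffice. A weak estimate of the next direction can be amplified by querying far along it. We therefore give each stage two secrets: a *key*, tested by a bounded statistic, and a *direction*, about which nothing is revealed until the key is found.

Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\phi$ be the odd function with $\phi'(s)=\min\{1,(2-|s|)_+\}$, and put $h=\phi+\frac32$. Then $|\phi|\le\frac32$ and $0\le h\le3$.

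Take $a>0$ and an integer $1\le J\le d/2$, and let $m=J\lfloor d/(2J)\rfloor\in[d/4,d/2]$. Fix disjoint coordinate sets $I_0$ of size $m$ and $I_1,\dots,I_J$ of size $m/J$. An instance is specified by:

- a centre $c\in[\frac14,\frac34]^d$;
- keys $u_j\in\{\pm1\}^{I_0}$ for $1\le j\le J$;
- directions $v_j\in\{\pm1\}^{I_j}$ for $1\le j\le J$.

With $z=(w-c)/a$ and $x_0=1$, define

$$
x_j=\frac{\sqrt J}{m}\sum_{i\in I_j}v_{j,i}z_i,\qquad
y_j=\frac1m\sum_{i\in I_0}u_{j,i}\phi(z_i),\qquad
\Gamma_j=\Psi\Big(64\sum_{l\ge j}(x_l-\tfrac18)_+^2\Big),
$$

$$
M_j=\Psi(x_{j-1})\Big[\Gamma_j\big(h(x_j)+4\big)+(1-\Gamma_j)\big(\Psi(2y_j)h(x_j)+y_j+2\big)\Big].
$$

Let $M(x,y)=\sum_{j=1}^JM_j$ and

$$
f(w)=\frac{a^2}{\Lambda}\Big(\frac12\|z\|^2-mM(x,y)\Big). \tag{2}
$$

Say that key $j$ is *active* if $\Theta_j:=\Psi(x_{j-1})(1-\Gamma_j)>0$.

**Lemma 2 (Properties of the Chain).** There is an absolute constant $\Lambda\ge1$ such that the following hold whenever $16\Lambda^2a^2J\le\bar F$.

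(a) At most one key is active at any point. Every first partial derivative of $M$ lies in $[0,\Lambda]$. If key $j$ is inactive, then $\partial_{y_j}M=0$ and $\nabla f$ does not depend on $u_j$.

(b) The function $f$ satisfies the rescaled Assumption 1 with $w^{\rm init}=c$.

(c) For each $j$ there is a function $M^{(j)}(x_1,\dots,x_{j-1},y)$ with the same first derivatives as $M$ wherever $y_j\le\frac18$ and $\max_{l\ge j}x_l\le\frac18$.

(d) If $x_J<\frac12$, then $\|\nabla f(w)\|^2\ge ma^2/(400\Lambda^2)$.

The proof is in Appendix B.

### 4.3 Accumulating in Spare Code Points

Reducing the noise from $\nu$ to $r$ calls for about $\nu^2/r^2$ samples and an accumulator with about $\nu/r$ states. The weight itself needs about $1/r$ states. Their product may exceed $K$. However, the clock can stand in for part of the state, if only registers holding certain values are allowed to work at any given time.

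**Lemma 3 (Time-Shared Accumulator).** For each integer $k\ge1$ there is a constant $C_k$ with the following property. Let $n_0\ge1$ be an integer and $n=n_0^k$. There is a power of two $P\le C_k\sqrt{n_0}$ such that, for every power of two $q\le P^{k-1}$, some time-varying randomized machine:

- has at most $3^kPq$ states;
- runs for a fixed number of steps, at most $2nP^{k-1}/q$;
- given i.i.d. inputs with any mean $g$ and variance at most $\nu^2$, produces in its last step an estimate $\hat g$ with

$$
\mathbb E(\hat g-g)^2\le \frac{C_k\nu^2}{n}+\frac{g^2}{2}.
$$

The proof is in Appendix C.

The optimizer keeps each weight on a coarse grid, whose points are split into classes of equal size. Each epoch has three parts.

1. Draw one class uniformly, using the shared random string.
2. Hold all weights fixed. Each parameter whose weight lies in that class runs the machine of Lemma 3 on its gradient entries.
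3. Each such parameter clips $w_i-\hat g_i$ to $[0,1]$ and rounds it stochastically to the grid.

Only the weight values in the chosen class need accumulator states.

### 4.4 Convergence Theorem

**Theorem 1 (Minimax Rate with $B$ Bits per Parameter).** Under Assumptions 1 and 2, let

$$
\mathcal E=B_W^2+\min\Big\{\mathcal LF,\ \ \frac{\mathcal LF}{T}+\frac{\sigma}{\sqrt b}\Big(\frac{\mathcal LF}{T}\Big)^{1/2}+\frac{\sigma}{\sqrt b}\Big(\frac{\mathcal LF\,B_W}{T}\Big)^{1/3}\Big\}.
$$

(i) There are absolute constants $c_0,C_0>0$ such that $\mathcal R\ge c_0\mathcal E$ whenever $d\ge C_0(T+4^B)\log(2T)$. This holds even for additive isotropic Gaussian noise.

(ii) For every integer $p\ge1$ there is a constant $C_p$ such that $\mathcal R\le C_p\mathcal E$ whenever $\sigma/\sqrt b\le2^{pB}B_W$. This holds in every dimension, and the optimizer does not use the public log.

The two parts are proved in Appendices D and E. The condition in (ii) asks only that the ratio of noise to resolution be polynomial in the number of code points.

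**Corollary 1 (Sample Complexity).** Let $T_\varepsilon$ be the least $T\ge1$ with $\mathcal R\le\varepsilon^2$. Suppose $2C_pB_W^2\le\varepsilon^2<\min\{c_0,1\}\mathcal LF$, and that the conditions of Theorem 1 hold at $T=T_\varepsilon$. Then, up to factors depending only on $p$,

$$
bT_\varepsilon\asymp\frac{\mathcal LF\sigma^2}{\varepsilon^4}\Big(1+\frac{b}{b_{\max}}+\sqrt{\frac{b_{\min}}{b}}\Big),\qquad
b_{\max}=\frac{\sigma^2}{\varepsilon^2},\quad b_{\min}=\frac{\sigma^2B_W^2}{\varepsilon^4}. \tag{3}
$$

*Proof.* By Theorem 1, it is necessary and sufficient, with different constants, that each of the last three terms of (1) be at most a constant times $\varepsilon^2$. Solving for $T$ gives (3). ∎

The factor in front of the bracket is the full-precision sample complexity. The last term in the bracket contributes $\mathcal LF\sigma^3B_W/(\sqrt b\,\varepsilon^6)$ samples.

## 5 Practical Implications

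### 5.1 Trading Precision for Batch Size

In full precision, batches larger than $b_{\max}$ waste data. Corollary 1 shows that in low precision, batches smaller than $b_{\min}\propto4^{-B}$ also waste data, whichever entrywise optimizer is used. The rule of four times the batch per bit, which Liu et al. (2025) found sufficient for backward operands, is thus necessary and sufficient for the stored state.

Below $b_{\min}$, training can still reach accuracy $\varepsilon$, provided $\varepsilon\gtrsim B_W$. Each further bit removed then doubles the amount of data.

### 5.2 The Cost of Master Weights and Gradient Buffers

For $b\le b_{\max}$, the number of bits needed to stay within a constant factor of full-precision sample efficiency is

$$
B=\log_2\frac{\mathcal LD\sqrt d}{\varepsilon}+\frac12\log_2\frac{b_{\max}}{b}\pm O(1).
$$

The first term is the precision of the final model. The second is needed only during training. It can be spent on master weights, moments or a buffer, but no entrywise encoding removes it. In particular, splitting a batch into $A$ micro-batches costs $\frac12\log_2A\pm O(1)$ extra bits per parameter.

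## 6 Conclusion

Theorem 1 gives the optimal relation between stored precision, batch size and training time for entrywise optimizers on smooth non-convex problems. The noise floor of stochastically rounded SGD can be crossed without extra memory. Crossing it costs an $\varepsilon^{-6}$ term in the sample complexity, and no entrywise format or update rule avoids that cost.

## Limitations

- **Entrywise storage.** The lower bound does not cover matrix preconditioners or fine-grained block scales whose communication exceeds the log budget. Some such restriction is needed. If bits could move freely between parameters, one extra bit per parameter would provide full accumulators for a fraction of order $1/B$ of the coordinates. The descent argument of Appendix E would then lose only a factor $O_p(B)$ in time.
- **Worst-case analysis.** The lower bound is a minimax statement in high dimension, and particular networks may be easier. The upper bound uses a per-entry variance bound, known problem constants and shared randomness.
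- **No experiments.** The constants have not been optimized, and the algorithm has not been tested on hardware.

## A Proof of Lemma 1

The Kullback–Leibler divergence between the two laws of the observations is at most $2n\beta^2$. Pinsker's inequality gives the bound $\beta\sqrt n$.

For the other bound, let $u$ be uniform. For a random variable $Y$, put

$$
U_Y(\theta)=\mathbb E\,\big|\mathbb E[u\mid Y]-\theta\big| .
$$

This function is convex and equals $|\theta|$ outside $(-1,1)$. Its value at $0$ is the total variation distance between the two conditional laws of $Y$. By Jensen's inequality, replacing $Y$ by a randomized function of $Y$ can only decrease it.

**Step 1: Process one node at a time.** List the non-final nodes in order of time. Let $Y_k$ be the first node on the trajectory that is not among the first $k$ listed nodes. Then $U_{Y_0}(\theta)=|\theta|$, and the last $Y_k$ is the final node. We obtain $Y_k$ from $Y_{k-1}$ by making one transition if $Y_{k-1}$ is node $k$, and doing nothing otherwise. If node $k$ has no signal, then $U_{Y_k}\le U_{Y_{k-1}}$.

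Suppose node $k$ is reached with positive probability and has signal $\beta_k>0$. Draw its observation $X$ whether or not the node is reached. The magnitude $R=|X|$ is independent of $(u,Y_{k-1})$. Given $R$, the sign of $X$ equals $u$ with probability $(1+\gamma)/2$, where $\gamma=\tanh(\beta_kR)$.

Revealing this sign at node $k$ splits that node's posterior mean $\pi$ into the two values $(\pi\pm\gamma)/(1\pm\pi\gamma)$, preserving the mean. These values bound an interval $I_R\subset[-1,1]$ of length

$$
|I_R|=\frac{2\gamma(1-\pi^2)}{1-\pi^2\gamma^2}\le2\beta R .
$$

Hence $U_{Y_k}\le\mathbb E_RU^R$, where each $U^R$ is convex and equals $U_{Y_{k-1}}$ outside the interior of $I_R$. Since $\mathbb ER^4\le10$, we have $\mathbb E|I_R|^3\le48\beta^3$.

**Step 2: A convex majorant.** Set $W_0(\theta)=|\theta|$. At a node of the kind just considered, let $W^R$ be $W_{k-1}$ with its graph over $I_R$ replaced by the chord, and put $W_k=\mathbb E_RW^R$. At any other node put $W_k=W_{k-1}$.

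Each $W_k$ is convex and equals $|\theta|$ outside $(-1,1)$. A convex function lies below its chords, so induction gives $U_{Y_k}\le W_k$.

**Step 3: Two potentials.** Define

$$
A(W)=\int(W-|\theta|)\,d\theta,\qquad S(W)=\int(1-W'^2)\,d\theta .
$$

The function $\psi=W^R-W_{k-1}$ vanishes outside the interior of $I_R$. The slope of the chord is the average of $W_{k-1}'$ over $I_R$, so $S(W^R)-S(W_{k-1})=\int\psi'^2$. If $\theta_0$ is the midpoint of $I_R$, then

$$
\int\psi=-\int_{I_R}(\theta-\theta_0)\psi'\le\Big(\frac{|I_R|^3}{12}\int\psi'^2\Big)^{1/2}.
$$

Average over $R$, using Cauchy–Schwarz and the concavity of $S$:

$$
A(W_k)-A(W_{k-1})\le\Big(4\beta^3\big[S(W_k)-S(W_{k-1})\big]\Big)^{1/2}.
$$

Both potentials start at zero. Summing over at most $Q$ nodes shows that the final majorant $W$ satisfies $A(W)^2\le4\beta^3Q\,S(W)$.

**Step 4: Conclusion.** Convexity gives $W(\theta)+W(-\theta)\ge2W(0)$, so

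$$
A(W)\ge\int_0^{W(0)}2\big(W(0)-\theta\big)\,d\theta=W(0)^2.
$$

Also,

$$
S(W)\le2\int_0^1(1-W')+2\int_{-1}^0(1+W')=4W(0).
$$

Therefore $W(0)^3\le16Q\beta^3$. ∎

## B Proof of Lemma 2

**Part (a).** With $\Omega(x,y)=2-y+(1-\Psi(2y))h(x)$, we can write

$$
M=\sum_j\Psi(x_{j-1})\big(h(x_j)+4\big)-\sum_j\Theta_j\,\Omega(x_j,y_j). \tag{4}
$$

Let $e_j=\sum_{l\ge j}(x_l-\frac18)_+^2$. The support of $\Theta_j$ lies in the closed set $\{x_{j-1}\ge\frac14,\ e_j\le\frac1{128}\}$. For $j<j'$, the inequality $x_{j'-1}\ge\frac14$ forces $e_j\ge\frac1{64}$. These sets are therefore disjoint.

We have $\|\nabla e_j\|=2\sqrt{e_j}$, and $\nabla e_j$ is $2$-Lipschitz. Hence each term of the second sum in (4) has gradient and Hessian bounded by absolute constants. Hessians are understood almost everywhere. Near any point, at most one of these terms is nonzero. The first sum has bounded partial derivatives and a tridiagonal Hessian with bounded entries. So all first partial derivatives of $M$ are bounded by an absolute constant.

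The bracket in $M_j$ lies in $[0,7]$ and is nondecreasing in each of $x_j$, $y_j$ and $\Gamma_j$. Also, $\Gamma_j$ is nondecreasing in every $x_l$. Thus every first partial derivative of every $M_j$ is nonnegative.

Finally, $\Theta_j$ is a nonnegative $C^1$ function, so its gradient vanishes wherever it does. By (4), an inactive key then contributes nothing to $\nabla M$.

**Part (b).** The map $z\mapsto x$ is linear with norm $m^{-1/2}$. Moreover, $\|\nabla_zy_j\|\le m^{-1/2}$ and $\|\nabla_z^2y_j\|\le1/m$. The bounds above give $m\|\nabla_z^2M\|\le C$ for an absolute $C$. So $f$ is $1$-smooth once $\Lambda\ge1+C$.

The gradient is $\nabla f=(a/\Lambda)\zeta$, where

$$
\zeta_i=\begin{cases}
z_i-\phi'(z_i)\sum_lu_{l,i}\,\partial_{y_l}M,& i\in I_0,\\
z_i-\sqrt J\,v_{j,i}\,\partial_{x_j}M,& i\in I_j,\ j\ge1,\\
z_i,&\text{otherwise.}
\end{cases} \tag{5}
$$

If $w_i\in\{0,1\}$, then $|z_i|\ge1/(4a)\ge\Lambda\sqrt J\ge|\zeta_i-z_i|$. This gives the range condition. Since $0\le M\le7J$, the gap from $c$ is at most $7a^2mJ/\Lambda\le\bar Fd$.

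**Part (c).** Take

$$
M^{(j)}=\sum_{l<j}M_l(x_1,\dots,x_{j-1},0,\dots,0,\,y)+\Psi(x_{j-1})(y_j+2).
$$

Consider a point as in the statement. The terms $M_l$ with $l>j$ vanish nearby. In $M_j$, the factors $\Gamma_j$ and $\Psi(2y_j)$ vanish together with their first derivatives. The terms with $l<j$ involve $x_j,\dots,x_J$ only through $e_j$, which vanishes together with its gradient.

**Part (d).** Put $\delta=1/20$ and suppose that $\|\zeta\|\le\delta\sqrt m$. Let $j$ be the first index with $x_j<\frac12$, so that $\Psi(x_{j-1})=1$. By (5) and Cauchy–Schwarz,

$$
|x_j-\partial_{x_j}M|=\Big|\frac{\sqrt J}{m}\sum_{i\in I_j}v_{j,i}\zeta_i\Big|\le\delta .
$$

Thus $-\delta\le x_j<\frac12$ and $h'(x_j)=1$. Dropping nonnegative contributions gives

$$
\Gamma_j+(1-\Gamma_j)\Psi(2y_j)\le\partial_{x_j}M\le\tfrac12+\delta .
$$

It follows that $y_j<\frac14$ and $\Theta_j\ge\frac12-\delta$. Key $j$ is therefore the active key, and $\lambda:=\partial_{y_j}M\ge\Theta_j\ge\frac12-\delta$.

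For $i\in I_0$, put $s=u_{j,i}z_i$. Then $u_{j,i}\zeta_i=s-\lambda\phi'(s)$. We claim that $\phi(s)\ge\frac12-\delta-2|\zeta_i|$.

- If $s>1$, then $\phi(s)\ge1$.
- If $|s|\le1$, then $\phi(s)=s\ge\lambda-|\zeta_i|$.
- If $s<-1$, then $|\zeta_i|\ge1$ and $\phi(s)\ge-\frac32$.

Averaging over $I_0$ gives $y_j\ge\frac12-3\delta>\frac14$, a contradiction. ∎

## C Proof of Lemma 3

**Step 1: One accumulator.** Put $\gamma=2^{-k-6}$. Let $\xi_1,\dots,\xi_{n_0}$ be i.i.d. with mean $g$ and variance at most $s^2+\theta g^2$, where $\theta\le1$. Work in units where $s=1$, and define

$$
\varphi(x)=1+\min\{x^2/n_0,\ |x|\}.
$$

Use the symmetric grid whose nonnegative points are $p_0=0$ and $p_{l+1}=p_l+\gamma\varphi(p_l)$.

The interval $[0,\sqrt{n_0}]$ contains at most $1+\sqrt{n_0}/\gamma$ grid points. The interval $[2^l\sqrt{n_0},2^{l+1}\sqrt{n_0}]$ contains at most $1+\gamma^{-1}\max\{2^{-l}\sqrt{n_0},1\}$. Hence $[-X,X]$ contains

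$$
O_k\big(\sqrt{n_0}+\log(2+X)\big) \tag{6}
$$

grid points.

Let $a_0=0$ and $a_t=\mathrm{SR}(a_{t-1}+\xi_t)$. Then $a_t-tg$ is a martingale. If $x$ is a grid point, rounding $x+\xi$ has variance at most $|\xi|$ times the width of its cell, hence at most $\gamma|\xi|\varphi(x+\xi)$.

The function $\varphi$ is $2$-Lipschitz, and $\mathbb E\xi^2\le1+2g^2$. Also $2|g||x|\le n_0g^2+x^2/n_0$. Therefore

$$
\mathbb E\,|\xi|\varphi(x+\xi)\le(1+2|g|)\varphi(x)+2+4g^2\le4+6n_0g^2+2x^2/n_0 .
$$

Let $V=\operatorname{Var}a_{n_0}$, which is finite by induction. Since $\mathbb Ea_t^2\le n_0^2g^2+V$, summing over $t$ gives

$$
V\le n_0(1+\theta g^2)+\gamma\big(4n_0+8n_0^2g^2+2V\big).
$$

In the original units, the output $a_{n_0}/n_0$ thus has mean $g$ and variance at most

$$
2s^2/n_0+(2\theta+16\gamma)g^2. \tag{7}
$$

**Step 2: Nesting.** Level $0$ is a single input. Level $l$ accumulates $n_0$ independent outputs of level $l-1$. By (7), the output of level $l\le k$ is unbiased and has variance at most $s_l^2+\theta_lg^2$, where

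$$
s_l^2=(2/n_0)^l\nu^2,\qquad\theta_l=16\gamma(2^l-1)\le\tfrac14 .
$$

**Step 3: Overflow.** The nested computation creates at most $kn$ register values. Each has second moment at most $2^{k+1}n^2(\nu^2+g^2)$. Take $X=C'_kn^2\nu$ with $C'_k$ large. By Markov's inequality, some value leaves $[-X,X]$ with probability at most $(\nu^2+g^2)/(4n\nu^2)$.

Replace any such value by an absorbing symbol $\bot$, which is passed to all higher levels. At the end, read one more input. Return that input if the result is $\bot$, and return the result otherwise. The extra input is independent of the overflow event, so

$$
\mathbb E(\hat g-g)^2\le\frac{2^k\nu^2}{n}+\frac{g^2}{4}+\frac{\nu^2+g^2}{4n}\le\frac{(2^k+1)\nu^2}{n}+\frac{g^2}{2}.
$$

Since $s_l\ge\nu/\sqrt n$, (6) shows that each register needs $O_k(\sqrt{n_0})$ values, including $\bot$. Pad all registers to a common power of two $P$.

**Step 4: Time sharing.** Write $q=q_2\cdots q_k$ with powers of two $q_l\le P$. Level $1$ uses $S_1=P$ states and $\tau_1=n_0$ steps.

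To perform one addition at level $l\ge2$, split the $P$ register values into $P/q_l$ classes of size $q_l$. Give each class a time slot of $\tau_{l-1}$ steps. The register waits for the slot of its class and runs level $l-1$ in that slot. It then adds the output and is marked as done for the remaining slots.

Outside its slot, the machine stores the register value and the mark. Inside the slot, it stores the value's index within the class and the state of level $l-1$. Hence

$$
S_l=2P+q_lS_{l-1}\le3q_lS_{l-1},\qquad \tau_l=n_0(P/q_l)\tau_{l-1}.
$$

The choice of slot depends only on the past, so the inputs actually read remain i.i.d. Finally, $S_k\le3^kPq$ and $\tau_k+1\le2nP^{k-1}/q$. ∎

## D Proof of Theorem 1(i)

In rescaled units, $\mathcal E/d=K^{-2}+\min\{\bar F,\rho\}$, where

$$
\rho=\frac{\bar F}{T}+\nu\Big(\frac{\bar F}{T}\Big)^{1/2}+\nu\Big(\frac{\bar F}{KT}\Big)^{1/3}.
$$

Use Gaussian per-sample noise, so that $\tilde G(w)=\nabla f(w)+N(0,\nu^2I)$. We bound the average error over random instances. We may therefore fix the optimizer's random string.

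**Step 1: The representation term.** Take $f=\frac12\|w-c\|^2$, with $w^{\rm init}=c$ uniform in $[0,1]^d$. The output has at most $(2K)^d$ possible values. A ball of radius $r\sqrt d$ has volume at most $(\sqrt{2\pi e}\,r)^d$. With $r=1/(17K)$, we get $\|w_T-c\|\ge r\sqrt d$ with probability at least $\frac12$. Hence $\mathcal R\ge d/(578K^2)$.

**Step 2: Parameters.** Put $c_2=1/(16\Lambda^2)$, $c_3=10^{-7}$ and $c_1=c_2c_3/7$. Set

$$
a^2=c_1\min\{\bar F,\rho\},\qquad J=\Big\lfloor\frac{c_2\bar F}{a^2}\Big\rfloor,\qquad n=\Big\lfloor c_3\max\Big\{\frac{\nu^2}{a^2},\frac{\nu^3}{Ka^4}\Big\}\Big\rfloor .
$$

If $a<1/K$, Step 1 proves the claim. So assume $a\ge1/K$. Then $n\ge1$ implies $a\le\nu$.

Since $\rho\ge\bar F/T$, we have $1\le J\le c_2T/c_1\le d/2$ for large $C_0$. Also, $a^2$ is at most $3c_1$ times the largest term of $\rho$, so

$$
J(n+1)\ge\frac{c_2c_3}{2}\max\Big\{\frac{\bar F}{a^2},\frac{\bar F\nu^2}{a^4},\frac{\bar F\nu^3}{Ka^6}\Big\}\ge\frac{c_2c_3}{6c_1}\,T>T. \tag{8}
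$$

Use the function (2), with $c$, the keys and the directions independent and uniform. By Lemma 2(b), every such instance is admissible.

**Step 3: Discretize the coupling.** If $n\ge1$, modify the oracle by rounding each $\partial_{y_l}M$ in (5) down to a multiple of $\eta=1/(5\sqrt{mT})$. The Kullback–Leibler divergence between the original and modified runs is at most $Tma^2\eta^2/(2\nu^2)\le1/50$. Their total variation distance is thus at most $1/10$. If $n=0$, leave the oracle unchanged. Steps 4 to 6 concern this oracle.

**Step 4: Keys take time.** Let $\mathsf K$ be the following event: for all $j$ and all $t\le T$, if key $j$ was active in at most $n$ steps before $t$, then $y_j(w_t)\le\frac18$. We show that $\Pr(\mathsf K)\ge0.9$.

Suppose first that $n=0$. By Lemma 2(a), the queries up to and including the first activation of key $j$ agree with those of a run that does not involve $u_j$. Hoeffding's inequality bounds the failure probability by $J(T+1)e^{-m/288}\le0.1$.

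Now let $n\ge1$. The *record* of a run consists of the public log and, for each step, the index of the active key (if any) and the rounded value of $\partial_{y_l}M$ for that key. For large $C_0$, the number of possible records is at most

$$
2^{d/10^4}\big[(J+1)(1+\Lambda/\eta)\big]^T\le e^{d/10^4}.
$$

Fix any possible record. For each $i\in I_0$, define a *virtual run* of register $i$ by feeding it this fixed log and using these fixed coefficients in (5). The virtual run depends only on $c_i$, the signs $(u_{l,i})_l$ and the noise in coordinate $i$. Virtual runs are therefore independent across $i$. The actual registers coincide with the virtual ones for the record that actually occurs.

Fix $j$ and $t$ such that the record has key $j$ active in at most $n$ steps before $t$. Condition on $c_i$ and on the signs $u_{l,i}$ with $l\ne j$. By (5), the virtual register is then a machine as in Lemma 1, with $u=u_{j,i}$ and $\beta=a/\nu$.

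A node $(t',s)$ has a signal only if key $j$ is active at $t'$ and $|\mathrm{dec}_{t',i}(s)-c_i|<2a$. The decoding maps are fixed by the record, and $c_i$ has density $2$. Hence $\mathbb E_{c_i}Q\le8anK$. Lemma 1, Jensen's inequality and the choice of $n$ give, in the virtual run,

$$
\mathbb E\big[u_{j,i}\phi(z_{t,i})\big]\le\frac32\cdot\frac a\nu\min\big\{\sqrt n,\ (128\,anK)^{1/3}\big\}\le\frac1{16}.
$$

By Hoeffding's inequality, the virtual value of $y_j(w_t)$ exceeds $\frac18$ with probability at most $e^{-m/1152}\le e^{-d/4608}$. A union bound over records, $j$ and $t$ gives

$$
\Pr(\mathsf K^c)\le J(T+1)e^{-d/10^4}\le0.1 .
$$

**Step 5: Directions stay hidden.** For each $j$, define *run $j$* by replacing $M$ with $M^{(j)}$ in the oracle and keeping the same noise. Its queries are independent of $v_j,\dots,v_J$.

Since $|z_i|\le1/a$, a query of run $j$ has $x_l>\frac18$ for a given $l\ge j$ with probability at most $e^{-ma^2/128}$. Let $\mathsf D$ be the event that this happens for no $j$, no $l\ge j$ and no $t\le T$. Since $a\ge1/K$, the condition on $d$ gives

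$$
\Pr(\mathsf D^c)\le J^2(T+1)e^{-d/(512K^2)}\le0.1 .
$$

**Step 6: Progress.** Work on $\mathsf K\cap\mathsf D$. Let $t_j$ be the first $t\le T$ with $y_j(w_t)>\frac18$, and let $t_j=\infty$ if there is none.

By Lemma 2(c) and induction on $t$, the actual run and run $j$ make the same queries for $t\le\min\{t_j,T\}$. Thus $x_j(w_t)\le\frac18$ at these times, and key $j+1$ can be active only after $t_j$.

The event $\mathsf K$ now gives $t_1\ge n+1$ and $t_{j+1}\ge t_j+n+1$. By (8), $t_J=\infty$. Hence $x_J(w_T)\le\frac18$.

By Step 3, this conclusion holds for the original oracle with probability at least $0.7$. Lemma 2(d) gives

$$
\mathcal R\ge\frac{0.7\,ma^2}{400\Lambda^2}\ge\frac{0.7\,c_1}{1600\Lambda^2}\,d\min\{\bar F,\rho\}.
$$

Together with Step 1, this proves part (i). ∎

*Remark.* The choice $w^{\rm init}=c$ was used only to bound the gap. When $\bar F=1$, every starting point is admissible, so the lower bound also holds from a fixed, known initialization.

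## E Proof of Theorem 1(ii)

The hypothesis reads $\nu\le K^{p-1}$. Put $k=2p$ and $r^2=C_*(K^{-2}+\rho)$, where $C_*$ is a large constant depending only on $p$. Below, $\lesssim$ hides constants that depend on $p$ but not on $C_*$.

Smoothness and the range condition give $w_i-1\le\partial_if(w)\le w_i$. Therefore

$$
w-\nabla f(w)\in[0,1]^d\qquad\text{for all }w\in[0,1]^d. \tag{9}
$$

**Step 1: The trivial range.** By (9) and the descent inequality, $\|\nabla f(w^{\rm init})\|^2\le2\bar Fd$. Outputting the rounded initial weights thus has error $O(d(\bar F+K^{-2}))$. This suffices if $r^2>\bar F$. From now on assume $r^2\le\bar F\le1$. In particular, $K\ge\sqrt{C_*}$.

**Step 2: Memory.** Choose a power of two $K_1\in[1+1/r,\,4/r]$. Keep the weights on the uniform grid of $K_1$ points in $[0,1]$, starting from $\mathrm{SR}(w^{\rm init})$. The spacing is at most $r$, and $K_1\le K/2$.

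Apply Lemma 3 with $n_0=\lceil(\nu/r)^{2/k}\rceil\le K$. Then $\nu^2/r^2\le n\lesssim1+\nu^2/r^2$. Also $P\lesssim\sqrt K$, so $3^kP\le K/2$ for large $C_*$.

Choose powers of two $q\le P^{k-1}$ and $q'\le K_1$, with $qq'$ as large as possible subject to $3^kPqq'\le K/2$. Run the algorithm of Section 4.3 with classes of size $q'$. An idle parameter needs $K_1$ states. A working parameter needs at most $3^kPqq'$ further states, for its index in the class and its accumulator. The total is at most $K$.

Given the current weights, each parameter works in an epoch with probability $\alpha=q'/K_1$.

**Step 3: Descent.** Within an epoch the query point $w$ is fixed, so the gradients are i.i.d. with mean $g=\nabla f(w)$. Let $\delta_i$ be the change in a working coordinate. By (9), clipping does not increase the distance to $w_i-g_i$. Lemma 3 then gives

$$
\mathbb E(\delta_i+g_i)^2\le\mathbb E(\hat g_i-g_i)^2+\frac{r^2}4\le(C_k+1)r^2+\frac{g_i^2}{2}.
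$$

By smoothness,

$$
f(w+\delta)\le f(w)+\frac12\sum_{i\text{ working}}\big[(\delta_i+g_i)^2-g_i^2\big].
$$

Taking expectations, including over the class,

$$
\mathbb Ef(w+\delta)\le f(w)-\frac\alpha4\|g\|^2+\frac{C_k+1}{2}\,\alpha dr^2 .
$$

The initial rounding raises $\mathbb Ef$ by at most $dr^2/8$. Telescoping over $E=\lceil\bar F/r^2\rceil/\alpha$ epochs shows that the average of $\mathbb E\|\nabla f\|^2$ over their starting points is $\lesssim dr^2$. The optimizer picks one of these epochs with its random string and freezes the weights at its start. This needs no further memory.

**Step 4: Time.** By maximality, either $qq'=P^{k-1}K_1$ or $3^kPqq'>K/4$. Since $P^k\lesssim\sqrt n$, the number of steps is at most

$$
\Big\lceil\frac{\bar F}{r^2}\Big\rceil\frac{2nP^{k-1}K_1}{qq'}
\lesssim\frac{\bar F}{r^2}\Big(n+\frac{K_1}{K}\,n^{3/2}\Big)
\lesssim\frac{\bar F}{r^2}+\frac{\bar F\nu^2}{r^4}+\frac{\bar F\nu^3}{Kr^6}
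\le\frac{3T}{C_*}.
$$

For large $C_*$, the algorithm therefore finishes within $T$ steps. Its error is $\lesssim dr^2=C_*d(K^{-2}+\rho)$. In the present case $\rho\le\bar F$, so this is at most $C_p\mathcal E$. ∎
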